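# Budgeted Experiment Design under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a causal graph $k$ non-adaptive experiments can reveal when the variables may have unobserved common causes. An edge then has two marks to be learned: an arrowhead rules out a causal relation, and a tail establishes one. We prove that every arrowhead identified by a collection of experiments is already identified by one of them. This holds under arbitrary confounding, for invariance tests on single-variable experiments and on experiments of any size with unknown targets. Greedy selection therefore achieves a $(1-\frac1e)$-approximation for the expected number of arrowheads, and this ratio is optimal. We then determine two limits of the result. If tails are also counted, the design problem is as hard to approximate as Densest $k$-Subgraph. If one experiment has three known targets, deciding whether a mark is identified is coNP-complete, for both soft and perfect interventions. Hence, unless P = NP, there is no complete polynomial-time orientation procedure for known-target experiments under latent confounding.

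## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence. When latent confounders may be present, the equivalence class is summarized by a partial ancestral graph (PAG), which the FCI algorithm recovers (Spirtes et al., 2000; Zhang, 2008). Experiments can resolve the marks that the PAG leaves open. Their design has been studied through two questions:

1. How many experiments are needed to learn the whole graph?
2. How much of the graph can be learned with a given number of experiments?

The first question has received much attention, both without confounders (Eberhardt et al., 2005; Hauser & Bühlmann, 2014) and with them (Kocaoglu et al., 2017).

The second was addressed by Ghassami et al. (2018). Their key lemma says that the edges oriented by several interventions are the union of the edges oriented by each. Submodularity and a greedy guarantee follow. Later work treated larger experiments (Sussex et al., 2021), repaired and extended the proof of the lemma (Choo & Shiragur, 2023), and gave a polynomial-time sampler for the objective (Wienöbst et al., 2023). All of these results assume that there are no latent confounders, which is rarely credible in applications such as gene regulatory networks.

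With confounders, even the information in a *given* set of experiments is only partly understood. Complete orientation rules exist for unknown targets (Jaber et al., 2020; Mooij et al., 2020), for tiered knowledge (Andrews et al., 2020), and for knowledge of all marks at a vertex (Wang et al., 2022). The last paper also gives an entropy-based heuristic for choosing interventions. For known targets, Kocaoglu et al. (2019) and Zhou et al. (2025) characterized equivalence under soft and perfect interventions, respectively. They gave sound algorithms without establishing completeness. Hardness is known when datasets measure different variables (Triantafillou et al., 2010), and when an expert supplies arbitrary marks (Wang & Zhou, 2026). Neither feature is present in our setting.

**Contributions.** We study the second question without assuming causal sufficiency.

- We prove the union property for arrowheads under arbitrary latent confounding (Theorem 1). The lemma of Ghassami et al. is the case in which the true graph is a DAG.
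- We obtain a $(1-\frac1e)$-approximation for any prior that can be sampled, up to sampling error, and show that the ratio is optimal (Theorem 2, Proposition 1). To our knowledge, this is the first guarantee on the number of orientations learned under a budget with confounders.
- We show that tails behave differently. Under the Exponential Time Hypothesis (ETH), the total number of identified marks has no constant-factor approximation (Theorem 3).
- We answer the question of efficient complete rules for known targets in the negative. One experiment on three variables already makes identification coNP-complete (Theorem 4).

## 2 Problem Description

A *diagram* $D$ on $n$ variables $V$ has directed edges, which form no cycle, and bidirected edges, which represent latent confounders. A pair may carry both kinds. There is no selection bias. The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ of ancestors and descendants include $v$. A *spouse* is a neighbor along a bidirected edge, and a *source* has no parents or spouses.

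An inner occurrence of a vertex on a walk is a *collider* if both of its edges have arrowheads there. A walk is *open* given $Z$ if its inner occurrences in $Z$ are exactly its colliders. Vertices $x,y\notin Z$ are *connected* given $Z$ if an open walk joins them, and *separated* otherwise. This is the walk form of m-separation. We write $D\equiv D'$ if the two diagrams have the same separations.

An *inducing path* between $x$ and $y$ is a path whose inner vertices are colliders and lie in $\mathrm{An}(\{x,y\})$. Any walk with these properties can be shortened to such a path.

**Definition 1.** The *maximal ancestral graph* $\mathrm{MAG}(D)$ joins two vertices if $D$ has an inducing path between them. The mark at $b$ on the edge between $a$ and $b$ is a tail if $b\in\mathrm{An}(a)$. Otherwise it is an arrowhead, denoted $h(a,b)$. The *PAG* of a MAG retains the marks common to all equivalent MAGs and replaces the others by circles.

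A path $\langle a,b,c\rangle$ is *unshielded* if $a$ and $c$ are nonadjacent. A path $\langle x,q_1,\dots,q_r,b,c\rangle$ with $r\ge1$ is *discriminating* for $b$ if $x$ and $c$ are nonadjacent and every $q_j$ is a collider and a parent of $c$. The symbol ∗ stands for any mark. We use the following published results.

**(F1)** (Richardson & Spirtes, 2002.) $\mathrm{MAG}(D)$ has the same separations and ancestor relation as $D$. Adjacent vertices cannot be separated. Nonadjacent $x,y$ are separated by $\mathrm{An}(\{x,y\})\setminus\{x,y\}$.

**(F2)** (Spirtes & Richardson, 1997.) Two MAGs are equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same collider status at $b$ on every path that is discriminating for $b$ in both. Equivalence is decidable in polynomial time (Ali et al., 2009).

**(F3)** (Zhang & Spirtes, 2005.) Replacing $a\to b$ in a MAG by $a\leftrightarrow b$ gives an equivalent MAG if all of the following hold:

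- The edge is the only directed path from $a$ to $b$.
- Every parent of $a$ is a parent of $b$, and every spouse of $a$ is a parent or spouse of $b$.
- No discriminating path for $a$ ends with $a,b$.

**(F4)** (Zhang, 2008.) Let $P$ be the PAG of a MAG $M$.

(i) If $P$ contains $a$ ∗→ $b$ ∘–∗ $c$, then it contains an edge $a$ ∗→ $c$.

(ii) Replacing every ∘→ by →, and suitably directing the ∘–∘ edges, gives a MAG equivalent to $M$. The direction of any one ∘–∘ edge can be prescribed.

(iii) Start with circles everywhere, mark the unshielded colliders of $M$, and apply the rules below exhaustively. All marks produced are marks of $M$, and the arrowheads produced are exactly those of $P$.

- R1. If $a$ ∗→ $b$ ∘–∗ $c$ is unshielded, orient $b\to c$.
- R2. If $a\to b$ ∗→ $c$ or $a$ ∗→ $b\to c$, and $a$ ∗–∘ $c$, orient $a$ ∗→ $c$.
- R3. If $a$ ∗→ $b$ ←∗ $c$ and $a$ ∗–∘ $d$ ∘–∗ $c$ are unshielded and $d$ ∗–∘ $b$, orient $d$ ∗→ $b$.
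- R4. If $\langle x,\dots,q_r,b,c\rangle$ is discriminating in the current graph and $b$ ∘–∗ $c$, orient $q_r\leftrightarrow b\leftrightarrow c$ when $b$ is a collider on this path in $M$, and $b\to c$ otherwise.

We now describe experiments. For a target set $T$, let $D^T$ be $D$ with a new source $f$ whose children are $T$. We write $D^v$ for $D^{\{v\}}$. We work at the population level under the usual faithfulness assumptions. The conditional law of $y$ given $Z$ is then unchanged by the experiment exactly when $f$ and $y$ are separated given $Z$ in $D^T$ (Pearl, 2009; Kocaoglu et al., 2019). These invariances and the separations of $D$ determine all separations of $D^T$; see Appendix B.

**Definition 2.** A diagram $D'\equiv D$ *agrees* with an experiment on $D$ under the following conditions.

- **Type K** (one known target $v$, all invariances tested): $D'^v\equiv D^v$.
- **Type M** (one known target $v$, only marginal changes recorded): $\mathrm{De}_{D'}(v)=\mathrm{De}_D(v)$.
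- **Type U** (an unknown target set $T$ of any size, all invariances tested): $D'^{T'}\equiv D^T$ for some $T'$.

Type K evidence includes type M evidence, because $\mathrm{De}(v)$ is the set of variables connected to $f$ given $\emptyset$.

A perfect intervention can also create new independences within the experimental data. These are the separations of $D_{\overline T}$, the diagram obtained by deleting all edges with an arrowhead in $T$. We speak of *full evidence* when agreement also requires $D'_{\overline T}\equiv D_{\overline T}$.

**Definition 3.** A set $\mathcal I$ of experiments *identifies* a mark of $\mathrm{MAG}(D)$ if the mark appears in $\mathrm{MAG}(D')$ for every $D'\equiv D$ that agrees with all experiments in $\mathcal I$. Let $R(\mathcal I,D)$ be the set of arrowheads identified by $\mathcal I$ but not by $\emptyset$.

The designer has a menu $\mathcal E$ of experiments, for example one per variable. There is also a prior on the observational equivalence class, which includes the actual targets of any type U experiments. The problem is

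$$\max_{\mathcal I\subseteq\mathcal E,\ |\mathcal I|=k}\ \mathcal D(\mathcal I),\qquad \mathcal D(\mathcal I)=\mathbb E_D\,|R(\mathcal I,D)|. \tag{1}$$

## 3 Proposed Approach

We represent each experiment by auxiliary sources, in the spirit of Mooij et al. (2020), and compare the resulting PAGs. Given $D$ and $\mathcal I$, form a list $S_1,\dots,S_t$ of subsets of $V$:

- A type U experiment contributes its target set $T$.
- A type M experiment contributes $\mathrm{De}(v)$ and $\mathrm{De}(v)\setminus\{v\}$.
- A type K experiment contributes these two sets and also $\{v\}$.

Let $D_i$ be $D$ with two new sources $f_i,f_i'$, each having children $S_i$. Put $D_0=D$, and let $D^+$ contain all $2t$ new sources. Denote the MAGs by $M_i,M^+$ and the PAGs by $P_i,P^+$.

A source is never an inner vertex of an inducing or directed path, so each $M_i$ is an induced subgraph of $M^+$. The new sources remain sources in $M^+$ and are pairwise nonadjacent. Every edge $f_i\to w$ therefore lies in an unshielded collider $f_i\to w\leftarrow f_i'$, and its arrowhead belongs to both $P_i$ and $P^+$.

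**Lemma 1.** *Every arrowhead of $P^+$ is an arrowhead of some $P_i$, $0\le i\le t$.*

The proof is in Appendix A. The next two lemmas relate the auxiliary graphs to the experiments.

**Lemma 2.** *If $S_i$ was contributed by experiment $e$, then $\{e\}$ identifies every arrowhead of $P_i$ on an edge within $V$.*

**Lemma 3.** *Suppose $h(a,b)$ is an arrowhead of $M_0$ but not of $P^+$. Then some $D'\equiv D$ agrees with all of $\mathcal I$ and contains $b\to a$. If $D$ is a MAG, or a DAG, then $D'$ can be chosen to be one too.*

The proofs are in Appendices B and C. The difficulty in Lemma 3 comes from known targets. Confounding can make a source adjacent to variables that were not targeted, and one diagram must explain these adjacencies for all experiments at once. Theorem 4 shows that this requirement becomes intractable with three targets.

**Theorem 1.** *For every diagram $D$ and every set $\mathcal I$ of experiments of types K, M and U,*

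$$R(\mathcal I,D)=\bigcup_{e\in\mathcal I}R(\{e\},D).$$

*Each set $R(\{e\},D)$ can be computed from $D$ and $e$ in polynomial time.*

*Proof.* Adding experiments only removes agreeing diagrams, so the right side is contained in the left. Conversely, an arrowhead in $R(\mathcal I,D)$ belongs to $P^+$ by Lemma 3, and hence to some $P_i$ by Lemma 1. It is not identified observationally, so $i\ne0$. By Lemma 2, one experiment identifies it.

For $\mathcal I=\{e\}$, this argument shows that $R(\{e\},D)$ consists of the arrowheads within $V$ that belong to some $P_i$ but not to $P_0$. There are at most four PAGs involved, and their arrowheads are computed by (F1) and (F4)(iii). ∎

If $D$ is a DAG, so is the witness in Lemma 3. Thus $R(\mathcal I,D)$ corresponds exactly to the edges that would be oriented under causal sufficiency, and (1) contains the problem of Ghassami et al. (2018).

**Corollary 1.** *If $D$ is itself a MAG, Theorem 1 also holds when the type K experiments are perfect interventions with full evidence. The competing diagrams $D'$ remain unrestricted.*

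The proof is in Appendix D. Theorem 1 allows us to use the greedy scheme of Ghassami et al.

**Algorithm 1: Greedy design with latent confounders**

1. Draw $N$ independent diagrams $D^{(1)},\dots,D^{(N)}$ from the prior.
2. Compute $R(\{e\},D^{(j)})$ for every $e\in\mathcal E$ and every $j$.
3. Define $\hat{\mathcal D}(\mathcal I)=\frac1N\sum_j\big|\bigcup_{e\in\mathcal I}R(\{e\},D^{(j)})\big|$.
4. Starting from $\emptyset$, add an unused experiment with the largest increase in $\hat{\mathcal D}$, $k$ times. Return the resulting set $\hat{\mathcal I}$.

**Theorem 2.** *For every prior, $\mathcal D$ is monotone and submodular. Let $m$ be the number of edges of the observational PAG, and let $\mathrm{OPT}$ be the value of (1). If $N\ge 8\varepsilon^{-2}\big(k\ln|\mathcal E|+\ln\frac2\delta\big)$, then with probability at least $1-\delta$,*

$$\mathcal D(\hat{\mathcal I})\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\varepsilon m .$$

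*For an explicitly listed prior, exact averaging removes the term $\varepsilon m$.*

*Proof.* By Theorem 1, $|R(\cdot,D)|$ is a coverage function. Hence $\mathcal D$ and $\hat{\mathcal D}$ are monotone, submodular and zero at $\emptyset$. Greedy selection attains a $1-\frac1e$ fraction of the maximum of $\hat{\mathcal D}$ (Nemhauser et al., 1978).

Since $0\le|R|\le2m$, Hoeffding's inequality bounds the probability that $|\hat{\mathcal D}(\mathcal I)-\mathcal D(\mathcal I)|>\varepsilon m/2$ by $2e^{-N\varepsilon^2/8}$. A union bound over the at most $|\mathcal E|^k$ designs completes the proof. ∎

**Proposition 1.** *For every $\varepsilon>0$, approximating (1) within $1-\frac1e+\varepsilon$ is NP-hard. This holds even if the prior is a single diagram and the menu has one type K experiment per variable.*

The proof is in Appendix E.

## 4 Limits of the Approach

### 4.1 Counting Tails

Without confounders, learning an arrowhead also reveals the tail at the other end of the edge. With confounders, two experiments can jointly identify many tails that neither identifies alone. Let $g(\mathcal I,D)$ count all marks identified by $\mathcal I$ but not by $\emptyset$.

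**Theorem 3.** *Consider maximizing $g(\mathcal I,D)$ over sets of $k$ single-variable experiments, for a given $D$. A polynomial-time $\rho$-approximation yields an $O(\rho)$-approximation for Densest $k$-Subgraph, with a polynomial increase in instance size. This holds for type M evidence, type K evidence and full evidence, even when $D$ is a DAG.*

The proof is in Appendix F. Under ETH, Densest $k$-Subgraph has no polynomial-time approximation within $n^{1/(\log\log n)^c}$, for some constant $c$ (Manurangsi, 2017). A bound of the same form therefore holds for $g$.

### 4.2 Several Known Targets

Appendix E gives two small examples in which the union property for arrowheads fails. One uses an experiment with two known targets. The other uses full evidence on a diagram that is not a MAG. With three known targets, interpreting a single experiment is already hard.

**Theorem 4.** *Given a diagram $D$, a set $T$ of three variables and a mark of $\mathrm{MAG}(D)$, it is coNP-complete to decide whether the mark is shared by all $D'$ with $D'^T\equiv D^T$. The same holds if we also require $D'_{\overline T}\equiv D_{\overline T}$.*

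The proof is in Appendix G. The first statement concerns a soft intervention and the second a perfect one. The reduction also applies to any notion of evidence between these two.

The adjacencies, separating sets and answers to all tests can be computed from $D$ in polynomial time. The hardness thus lies in orientation alone. Unless P = NP, no polynomial-time set of additional rules makes the algorithms of Kocaoglu et al. (2019) or Zhou et al. (2025) complete.

## 5 Conclusion

The greedy guarantee for budgeted experiment design does not depend on causal sufficiency, provided the objective counts arrowheads. Counting tails as well makes the design problem hard to approximate, and three known targets make identification coNP-complete.

Our results concern population-level tests. The algorithm needs samples from the prior, and we do not supply a sampler for the uniform distribution on a class of MAGs. We leave open the complexity of identification with two known targets, and the extension to selection bias.

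## References

- Ali, R. A., Richardson, T. S., and Spirtes, P. Markov equivalence for ancestral graphs. *Annals of Statistics*, 2009.
- Andrews, B., Spirtes, P., and Cooper, G. F. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.
- Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.
- Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.
- Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
- Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
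- Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. *ICML*, 2018.
- Hauser, A. and Bühlmann, P. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 2014.
- Jaber, A., Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.
- Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.
- Kocaoglu, M., Jaber, A., Shanmugam, K., and Bareinboim, E. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.
- Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.
- Mooij, J. M., Magliacane, S., and Claassen, T. Joint causal inference from multiple contexts. *JMLR*, 2020.
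- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- Pearl, J. *Causality*. Cambridge University Press, 2009.
- Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 2002.
- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.
- Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.
- Sussex, S., Krause, A., and Uhler, C. Near-optimal multi-perturbation experimental design for causal structure learning. *NeurIPS*, 2021.
- Triantafillou, S., Tsamardinos, I., and Tollis, I. Learning causal structure from overlapping variable sets. *AISTATS*, 2010.
- Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS*, 2022.
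- Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.
- Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.
- Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 2008.
- Zhang, J. and Spirtes, P. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.
- Zhou, Z., Elahi, M. Q., and Kocaoglu, M. Characterization and learning of causal graphs from hard interventions. *NeurIPS*, 2025.

# Appendices

## A Proof of Lemma 1

Let $A$ be the union of the arrowheads of $P_0,\dots,P_t$. It contains the arrowhead of every edge leaving a new source. We first show that for $h(a,b)\in A$ and any third vertex $c$:

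- **(α)** If $b\to c$ in $M^+$ and $a,c$ are adjacent, then $h(a,c)\in A$.
- **(β)** If $c\to a$ in $M^+$ and $b,c$ are adjacent, then $h(c,b)\in A$.
- **(γ)** If $b\to c$ in $M^+$ and $a,c$ are nonadjacent, then $h(b,c)\in A$.

The directed edges in these statements need only be true. They need not be identified.

Fix $i$ with $h(a,b)$ in $P_i$. In (α) and (γ), $c$ has a parent, so $c\in V$. In (β), the conclusion is immediate if $c$ is a new source. We may therefore assume that all three vertices lie in $M_i$.

For (α), the mark of $P_i$ at $b$ on the edge to $c$ is a circle or a tail. If it is a circle, apply (F4)(i). If it is a tail, every MAG equivalent to $M_i$ has $b\in\mathrm{An}(c)$ and $b\notin\mathrm{An}(a)$, and so $c\notin\mathrm{An}(a)$.

For (β), that mark is not a tail, since $b\to c\to a$ contradicts $h(a,b)$. It is not a circle, since (F4)(i) would give $h(a,c)$, contradicting $c\to a$. So it is an arrowhead.

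For (γ), $\langle a,b,c\rangle$ is an unshielded noncollider. Every MAG equivalent to $M_i$ contains $h(a,b)$ and therefore contains $b\to c$.

Now run the procedure of (F4)(iii) on $M^+$. We show by induction that every arrowhead it produces lies in $A$.

*Unshielded colliders.* If both ends are new sources, both arrowheads lie in $A$. Otherwise the triple lies in some $M_i$, where it is an unshielded collider.

*Rule 1.* Apply (γ).

*Rule 2.* Apply (β) in the first case and (α) in the second.

*Rule 3.* The triple $\langle a,d,c\rangle$ was not marked as a collider, so $d\to a$ or $d\to c$ in $M^+$. Both $h(a,b)$ and $h(c,b)$ lie in $A$, so (β) gives $h(d,b)\in A$.

*Rule 4.* By induction $h(b,q_r)\in A$. Since $q_r\to c$, (α) gives $h(b,c)\in A$. This settles the case in which $b$ is a noncollider.

Suppose $b$ is a collider. Every vertex of the path other than $x$ then has an arrowhead in $M^+$, so the path lies in some $M_i$. A set separating $x$ from $c$ in $M_i$ must contain $q_1$, because of the path $\langle x,q_1,c\rangle$. It must then contain $q_2$, because of $\langle x,q_1,q_2,c\rangle$, and so on. Since it contains every $q_j$, it cannot contain $b$.

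By (F1), $b\notin\mathrm{An}(c)$ in every MAG equivalent to $M_i$. Thus $h(c,b)\in A$. Finally, $q_r\to c$ and (β) give $h(q_r,b)\in A$. ∎

## B Proof of Lemma 2

We begin with two observations.

*Observation 1.* Add one or two sources with children $S$ to $D$. The separations of the resulting diagram are determined by those of $D$ and by the statements "$f$ and $y$ are separated given $Z$ in $D^S$".

To see this, note that a source is never a collider, so conditioning on it amounts to deleting it. Let $Z\subseteq V$ and suppose at least one new source is left unconditioned.

- Two vertices of $V$ are connected given $Z$ exactly when they are connected in $D$, or both are connected to $f$ in $D^S$.
- A new source is connected to $y\in V$ exactly when $f$ is connected to $y$ in $D^S$.
- The two new sources are connected given $Z$ exactly when $Z$ meets $\mathrm{De}(S)$, which is the set of vertices connected to $f$ given $\emptyset$.

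*Observation 2.* If $D'\equiv D$ and $S$ is closed under taking descendants in both diagrams, then $D'^S\equiv D^S$.

A vertex of $S$ is never separated from $f$. For $y\notin S$, we claim that $y$ is connected to $f$ given $Z$ exactly when $y$ is connected in $D$, given $Z\setminus S$, to some vertex of $Z\cap S$. The observation then follows from Observation 1.

An open walk from $y$ to $f$ first enters $S$ with an arrowhead, because $S$ is closed. It then follows directed edges within $S$ until it meets a collider $z\in Z\cap S$. The part up to $z$ is open given $Z\setminus S$. Conversely, a walk from $y$ that is open given $Z\setminus S$ is directed after it enters $S$. Stop it at its first vertex in $Z\cap S$ and append the edge from $f$. The result is open given $Z$. This proves the claim.

Now let $D'\equiv D$ agree with $e$. There is a set $S'$ with $D'^{S'}\equiv D^{S_i}$. When $S_i$ is the target set of a type K or U experiment, this is Definition 2. When $S_i$ is $\mathrm{De}(v)$ or $\mathrm{De}(v)\setminus\{v\}$, it follows from Observation 2.

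By Observation 1, adding two sources with children $S'$ to $D'$ gives a diagram equivalent to $D_i$. Its MAG contains all arrowheads of $P_i$, and its restriction to $V$ is $\mathrm{MAG}(D')$. ∎

## C Proof of Lemma 3

The mark of $P^+$ at $b$ is a circle, so (F4)(ii) gives a MAG $H\equiv M^+$ that contains $b\to a$. By its construction, $H$ has the following property.

(∗) *If $p\to q$ in $M^+$ and $h(p,q)$ belongs to $P^+$, then $p\to q$ in $H$.*

In particular, each new source is a source in $H$ with the same children as in $M^+$.

**Step 1: descendants of known targets are preserved.** Let $v$ be the target of a type K or M experiment, and put $S=\mathrm{De}_D(v)$. A source is connected given $\emptyset$ exactly to its descendants. Applying this to a source added for $S$ gives $\mathrm{De}_H(v)\subseteq S$.

Let $v\to w$ in $M^+$, and let $f$ be a source added for $S\setminus\{v\}$. Then $f\to w\leftarrow v$ is an unshielded collider, so $v\to w$ in $H$ by (∗).

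For $u\in S\setminus\{v\}$, take a shortest directed path from $v$ to $u$ in $M^+$. Its consecutive triples are unshielded noncolliders, and its first edge keeps its direction in $H$. By (F2), the whole path is directed in $H$. Hence $\mathrm{De}_H(v)=S$.

**Step 2: the required confounders can be added.** For each type K target $v$, let $f_v,f_v'$ be the sources added for $\{v\}$, and let $N_v$ be their set of children in $M^+$.

If $w\in N_v\setminus\{v\}$, an inducing path from $f_v$ to $w$ in $D^+$ starts with $f_v\to v$, and its inner vertices are ancestors of $w$. Removing $f_v$ leaves an inducing path from $v$ to $w$. So $v\to w$ in $M^+$, and also in $H$ by Step 1.

Let $G$ be $H$ with the additional edges $v\leftrightarrow w$, for all such $v$ and $w$. We claim that $\mathrm{MAG}(G)=H$. The ancestor relation is unchanged, so it suffices to exclude an inducing path in $G$ between vertices $x,y$ that are nonadjacent in $H$.

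Put $W=\mathrm{An}_H(\{x,y\})$. Call distinct $p,q\in W$ *linked* if they are connected given $W\setminus\{p,q\}$. This relation is the same in $H$ and $D^+$. By (F1), $x$ and $y$ are not linked. Passing to a subwalk shows that $p,q$ are linked exactly when they are joined by a walk whose inner occurrences in $W$ are precisely its colliders.

If $v\in W$, then $f_v\in W$, and the following holds.

(∗∗) *Any two vertices $p,q$ linked to $f_v$ are linked to each other.*

We verify this in $D^+$, where $v$ is the only neighbor of $f_v$. Remove the last edge from the walks joining $p$ and $q$ to $f_v$. If $p$ or $q$ equals $v$, the other shortened walk proves (∗∗). Otherwise, both shortened walks end with an arrowhead at $v$, because $v\in W$ was a collider on them. Joining them at $v$ proves (∗∗).

Suppose now that $G$ has an inducing path from $x$ to $y$. It lies in $W$ and uses at least one additional edge. Let $v_1,\dots,v_s$ be the targets associated with its additional edges, in order. Both ends of the $j$th such edge are children of $f_{v_j}$ in $H$. Replace that edge by the two edges from $f_{v_j}$.

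The result is a walk in $H$, contained in $W$, whose only noncolliders are $f_{v_1},\dots,f_{v_s}$. Consecutive members of the sequence $x,f_{v_1},\dots,f_{v_s},y$ are therefore linked or equal. By (∗∗), the inner members can be removed one at a time while preserving this property. Thus $x$ and $y$ are linked, a contradiction.

**Step 3: restoring the targets.** From $G$, delete the edges from $f_v$ and $f_v'$ to each $w\in N_v\setminus\{v\}$. The path $f_v\to v\to w$ preserves ancestry, and the inducing path $f_v\to v\leftrightarrow w$ preserves adjacency. The same holds for $f_v'$. The resulting diagram $G'$ has MAG $H$, so $G'\equiv D^+$.

Let $D'$ be the restriction of $G'$ to $V$. Conditioning on all new sources gives $D'\equiv D$. Conditioning on all but one gives agreement with each type K or U experiment. Step 1 gives agreement with each type M experiment. Also, $D'$ contains $b\to a$.

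Suppose finally that $D$ is a MAG. On an inducing path from $f_v$ to $w\ne v$, the vertex before $w$ would be an ancestor of $w$ with an arrowhead on its edge to $w$. This is impossible in a MAG. So $N_v=\{v\}$, and $D'$ is an induced subgraph of $H$, hence a MAG. If $D$ is a DAG, then $P^+$ and $H$ have no bidirected edges, so $D'$ is a DAG. ∎

## D Proof of Corollary 1

We show that the witness $D'$ of Lemma 3 also satisfies $D'_{\overline v}\equiv D_{\overline v}$ for each type K target $v$. Full evidence then identifies no additional arrowheads.

The MAGs $D$ and $D'$ are equivalent and have the same set $\mathrm{De}(v)$. Both therefore lose the same adjacencies, namely those between $v$ and vertices $x\notin\mathrm{De}(v)$. After the deletion $v$ is a source, so an inducing path from $v$ to such an $x$ would make $x$ its descendant. Hence both resulting graphs are MAGs, and we can apply (F2).

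A triple that becomes unshielded has the form $\langle v,w,x\rangle$ with $v\to w$ and $x\notin\mathrm{De}(v)$. It is a collider in both graphs.

No discriminating path has ends $v$ and $x\notin\mathrm{De}(v)$. If it started at $v$, we would have $v\to q_1\to x$. If it ended at $v$, then $v$ would have a parent. So every path that is discriminating in both graphs was already discriminating in $D$ and $D'$, where the collider statuses agree. ∎

## E Proof of Proposition 1, and Two Examples

Call a diagram *saturated* if it contains every bidirected edge. If $D$ is saturated, the only separations in $D^T$ are those of $f$ and $y$ given $Z$ with $(Z\cup\{y\})\cap\mathrm{De}(T)=\emptyset$. Indeed, $y\in\mathrm{De}(T)$ is joined to $f$ by an inducing path. If $Z$ meets $\mathrm{De}(T)$, a shortest directed path from $f$ to $Z$ extends by a bidirected edge to an open walk. Otherwise no walk from $f$ to $y$ is open. Two saturated diagrams therefore have the same invariances whenever they have the same set $\mathrm{De}(T)$.

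*Proof of Proposition 1.* Take an instance of Maximum $k$-Coverage and fix $\eta>0$. Create one vertex per set and $K=\lceil k/\eta\rceil$ copies of each element, for a total of $n_0$ vertices. Add $N=\lceil n_0/\eta\rceil$ dummy vertices. Direct an edge from each set to all copies of its elements, and saturate the diagram. Identify experiments with their targets, and let $\mathrm{cov}(\mathcal I)$ count the elements covered by the set vertices in $\mathcal I$.

If $x$ is a copy of a covered element and $z$ is a dummy, then $h(z,x)$ is identified, because some target has $x$ but not $z$ as a descendant.

If $b\notin\mathrm{De}(\mathcal I)$, no arrowhead $h(a,b)$ is identified. Deleting the directed edges into $b$ and adding $b\to a$ preserves acyclicity and the descendants of every target. In particular, $\emptyset$ identifies no arrowhead. Therefore

$$NK\,\mathrm{cov}(\mathcal I)\le|R(\mathcal I,D)|\le(N+n_0)\big(K\,\mathrm{cov}(\mathcal I)+k\big)\le(1+\eta)NK\big(\mathrm{cov}(\mathcal I)+\eta\big).$$

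Taking $\eta$ small transfers the $1-\frac1e+\varepsilon$ hardness of Maximum $k$-Coverage (Feige, 1998). ∎

**Example 1 (two known targets).** Take the saturated diagram on $\{a,b,w\}$ whose only directed edge is $b\to w$. The saturated diagram with $w\to b$ agrees with the experiment on $\{a\}$. The one with $a\to w\to b$ agrees with the experiment on $\{a,b\}$. So neither experiment identifies $h(b,w)$. Together they show that $w\in\mathrm{De}(\{a,b\})\setminus\mathrm{De}(a)$, which identifies it.

**Example 2 (full evidence).** Take $x\to a\to b$ and a fourth vertex $v$ that is both a parent and a spouse of the other three.

For a perfect intervention on $v$, the only separation is that of $x$ and $b$ given $\{a,v\}$ in $D_{\overline v}$. Reversing the path preserves it. For a perfect intervention on $x$, the only separations are the marginal ones of $f,v$ in $D^x$ and of $x,v$ in $D_{\overline x}$. Exchanging $a$ and $b$ preserves them. So neither experiment identifies $h(a,b)$.

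However, the first experiment shows that $a$ is an ancestor of $x$ or $b$, and the second shows that $a$ descends from $x$. Together they identify $h(a,b)$.

## F Proof of Theorem 3

Densest $k$-Subgraph reduces to its bipartite case with constant loss. Take the bipartite double cover with budget $2k$, project a solution back, and discard vertices of least degree until $k$ remain. So let $B$ be a bipartite graph with edge set $E$ and no isolated vertices, and let $k\ge2$. Write $e_B(\mathcal I)$ for the number of edges of $B$ with both ends in $\mathcal I$.

Put $N=9|E|$. Build a DAG $D$ by replacing each edge $e=(\ell,r)$, where $\ell$ is on the left, by a path

$$\ell\to a_{e,1}\to\dots\to a_{e,N+1}\to r .$$

For each right vertex $r$, add a set $C_r$ of $N$ sinks. Their parents are all vertices on the paths ending at $r$, including the ends. Call the tails of the edges $a_{e,i}\to c$, for $i\le N$ and $c\in C_r$, the *heavy marks* of $e$. Each $e$ has $N^2$ of them.

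Every arrowhead at one of these sinks lies in an unshielded collider and is identified observationally. Apart from those arrowheads and the heavy marks, there are at most $(5N+4)|E|\le N^2$ marks.

**If $\ell,r\in\mathcal I$, type M evidence identifies all heavy marks of $e$.** The MAG of an agreeing diagram contains $\ell\to a_{e,1}$. The unshielded noncolliders then force the entire path to point toward $r$. Also $C_r\subseteq\mathrm{De}(r)$. So every $a_{e,i}$ is an ancestor of every $c\in C_r$.

**If $\mathcal I$ contains no $a_{e,i}$ and omits $\ell$ or $r$, full evidence identifies no heavy mark of $e$.** Fix $c\in C_r$. We use a special case of (F3). The edge $a\to c$ can be made bidirected if $a$ has no spouse, every parent of $a$ is a parent of $c$, and the edge is the only directed path from $a$ to $c$. A discriminating path is excluded because it would supply a second directed path.

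*Case $r\notin\mathcal I$.* Make the edges into $c$ from $r,a_{e,N+1},\dots,a_{e,1}$ bidirected, in this order. The three conditions hold at every step.

*Case $\ell\notin\mathcal I$.* Reverse the edges of the path from $\ell$ to $a_{e,N+1}$, in order. Each edge, when reversed, leaves a source and enters a vertex with no other parent. Each reversal therefore preserves equivalence (Chickering, 1995). Then make the edges into $c$ from $\ell,a_{e,1},\dots,a_{e,N}$ bidirected, in this order. The three conditions hold because the other paths leaving $\ell$ end at right vertices different from $r$.

In both cases, no vertex $a$ whose edge to $c$ is converted is a target, and neither is any end of a reversed edge. The same steps are thus valid in $D^v$ and $D_{\overline v}$ for every $v\in\mathcal I$. In $D_{\overline c}$, the conversions concern deleted edges and are skipped. The resulting diagram agrees with the full evidence and has none of the heavy marks of $e$ on edges into $c$.

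The second statement applies to $\mathcal I=\emptyset$, so no heavy mark is identified observationally. At most $k$ paths have a target as an inner vertex. Hence

$$N^2e_B(\mathcal I)\le g(\mathcal I,D)\le N^2\big(e_B(\mathcal I)+k+1\big).$$

If the optimum in $B$ is $e^*$, a $\rho$-approximate design satisfies $e_B(\mathcal I)+k+1\ge e^*/\rho$. We can always choose $k$ vertices spanning at least $\min\{\lfloor k/2\rfloor,|E|\}$ edges, and $k+1\le4\lfloor k/2\rfloor$. The better of these two solutions spans at least $e^*/(5\rho)$ edges. ∎

## G Proof of Theorem 4

An agreeing diagram with the opposite mark certifies non-identification. It can be checked in polynomial time by (F1) and (F2), so both problems are in coNP.

**The starting problem.** We are given a graph $\Gamma$, vertices $p,p'$, and a proper 3-coloring in which $p$ and $p'$ differ. We must decide whether they differ in every proper 3-coloring.

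This problem is coNP-hard. Given a CNF formula $\varphi$, add a fresh variable $\xi$ to every clause and convert the result to 3-CNF. The new formula has an explicit satisfying assignment with $\xi$ true. It has one with $\xi$ false exactly when $\varphi$ is satisfiable. Apply the standard reduction to 3-coloring (Garey et al., 1976), in which proper colorings encode exactly the satisfying assignments. Let $p$ be the vertex of $\xi$, and let $p'$ be the vertex whose color means "false".

**The construction.** Form $\Gamma^+$ by adding vertices $u,y,z$ and edges $up,up',yp,yp',yz$. Let $W$ be its vertex set, and let $T=\{t_1,t_2,t_3\}$ consist of new vertices. Define $M$ on $T\cup W$ by the following edges:

- $t\to w$ for all $t\in T$ and $w\in W$;
- $u\to y$ and $u\to z$;
- $w\leftrightarrow w'$ for every other pair in $W$ that is *not* an edge of $\Gamma^+$.

Let $M'$ be $M$ with $u\to z$ replaced by $u\leftrightarrow z$. For a proper 3-coloring $\chi$ of $\Gamma^+$, obtain $D_\chi$ from $M$, and $D'_\chi$ from $M'$, by adding $t_{\chi(w)}\leftrightarrow w$ for every $w\in W$.

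*Claim.* $\mathrm{MAG}(D_\chi)=M$. If $\chi(u)\ne\chi(y)$, then $\mathrm{MAG}(D'_\chi)=M'$.

The added edges do not change ancestry, so we only need to exclude inducing paths between nonadjacent vertices. Two targets have no other ancestors, so no inducing path joins them.

For an edge $ww'$ of $\Gamma^+$, an inducing path has its inner vertices in $T\cup\{u\}$. The vertex $u$ can be inner only if one end is a child of $u$. Targets are mutually nonadjacent, and $u$ is a spouse of only one target. Up to exchanging the ends, the path is one of

$$w\leftrightarrow t\leftrightarrow w',\qquad w\leftrightarrow u\leftrightarrow w',\qquad w\leftrightarrow u\leftrightarrow t\leftrightarrow w'.$$

The first contradicts the properness of $\chi$. The second is impossible because no child of $u$ is its spouse. In the third, $w'$ is a child of $u$ with $\chi(w')=\chi(u)$, and $w$ is a spouse of $u$.

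In $D_\chi$, the $\Gamma^+$-neighbors of the children $y,z$ lie in $\{p,p',y,z\}$, and none of these is a spouse of $u$. In $D'_\chi$, the only child of $u$ is $y$, whose color differs from that of $u$. This proves the claim.

Extend the given coloring to $\Gamma^+$ by assigning $u$ and $y$ the color unused by $p,p'$, and assigning $z$ another color. Let $D$ be the corresponding $D_\chi$. We show that the tail of $u\to z$ is identified exactly when $p$ and $p'$ differ in every proper 3-coloring of $\Gamma$.

**Suppose some coloring gives $p$ and $p'$ the same color.** Extend it to a proper coloring $\psi$ of $\Gamma^+$ with $\psi(u)\ne\psi(y)$, and put $D'=D'_\psi$.

In both $D^T$ and $D'^T$, each $w\in W$ has an inducing path $f\to t\leftrightarrow w$. By the claim, their MAGs are $M$ and $M'$ with $f$ added as a parent of every vertex.

These MAGs are equivalent by (F3). The edge $u\to z$ is the only directed path from $u$ to $z$. Every parent of $u$ is a parent of $z$, and every spouse of $u$ is a spouse of $z$. A discriminating path ending with $u,z$ would need another parent of $z$ with an arrowhead on its edge to $u$, and there is none.

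The same argument without $f$ gives $D_{\overline T}=M\equiv M'=D'_{\overline T}$. Since $u$ is not an ancestor of $z$ in $D'$, the tail is not identified, even with full evidence.

**Suppose $p$ and $p'$ differ in every coloring.** Let $D'$ be any diagram with $D'^T\equiv D^T$. Conditioning on $f$ gives $D'\equiv D$. All ancestor sets below refer to $D'$.

No $w\in W$ can be separated from $f$, so $D'^T$ has an inducing path from $f$ to $w$. Let $t_{\psi(w)}$ be its second vertex, and let $\pi_w$ be the path with $f$ removed. Then $\pi_w$ lies in $\mathrm{An}(w)$, its inner vertices are colliders, and it has an arrowhead at $t_{\psi(w)}$. By acyclicity it also has an arrowhead at $w$.

If $\psi(w)=\psi(w')$, joining $\pi_w$ and $\pi_{w'}$ gives an inducing walk, so $w$ and $w'$ are adjacent in $M$. Hence $\psi$ is a proper 3-coloring of $\Gamma^+$. It follows that $\psi(p)\ne\psi(p')$, and therefore $\psi(u)=\psi(y)$.

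Assume that $u\notin\mathrm{An}(z)$. The triple $\langle z,u,y\rangle$ is an unshielded noncollider in $\mathrm{MAG}(D')$, so $u\in\mathrm{An}(y)$. Take an inducing path from $z$ to $u$ in $D'$. It has an arrowhead at $u$, since otherwise $u$ would be an ancestor of $z$ or lie on a directed cycle.

Continue this path along $\pi_u$ to $t_{\psi(u)}$, and then along $\pi_y$ to $y$. Every inner occurrence on the resulting walk is a collider in $\mathrm{An}(\{z,y\})$. So $z$ and $y$ cannot be separated in $D'$, although they are nonadjacent in $M$. This contradiction shows that $u\in\mathrm{An}(z)$, and the tail is identified. ∎
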